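# How a Shift of the Origin Rotates Locality Preserving Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace learned by locality preserving projections (LPP) depends on the position of the origin. We ask which lists of principal angles a shift of the data can create between this subspace and its shift-invariant counterpart, and we answer the question exactly. For data with a prescribed relative eigengap, a list occurs if and only if one explicit Cauchy-type matrix of its sines is positive definite. In logarithmic coordinates these lists form a convex set, which is not polyhedral once there are three angles. For shifts that are short compared with the gap, we also find the least length that produces a given list. The first result replaces the Beckermann–Townsend inequalities for Cauchy-like matrices by a necessary and sufficient condition. The second does the same for the Davis–Kahan $\sin 2\Theta$ bound under a rank-one update smaller than the gap.

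## 1 Introduction

Graph based embedding methods look for a few linear features that vary slowly between similar data points. A standard example is LPP [7]. Nie, Cai and Huang [12] stressed that its output changes when one vector is added to all data points. They recommended the shift-invariant LPP (SILPP) of [13], but did not determine how the two outputs can differ.

The eigenproblems behind the two methods differ by a matrix of rank one, so one might expect only one learned direction to be affected. We show that all directions can be turned by nearly a right angle. However, the angles repel each other, and we determine this repulsion exactly.

The effect of centering has mostly been studied for PCA, through eigenvalue interlacing and the behavior of individual eigenvectors [4,8,9]. Perturbation theory bounds norms or determinants formed from the angles, see [5], the recent work [1], and [6] for rank-one updates. The closest result is due to Beckermann and Townsend [3], following work such as [15]. It bounds each ratio of two singular values of a matrix that satisfies a low-rank Sylvester equation. All these conditions are necessary ones. To our knowledge, the set of lists that actually occur has not been described before.

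We give such a description for arbitrary shifts (Theorem 2) and for short shifts (Theorem 4). Two ideas in the proofs are borrowed. Reading a Lyapunov equation in the singular basis of its solution is standard for balanced realizations and inverse Hankel problems [11,14]. The use of a checkerboard inverse and a Perron vector comes from Bauer's optimal scaling [2].

## 2 Shifted Locality Preserving Projections Revisited

### 2.1 The Two Methods

A *data set* consists of $X\in\mathbb{R}^{d\times n}$ and a symmetric nonnegative affinity matrix $A$ with positive degrees. Let $D$ be the degree matrix and put

$$L=D-A,\qquad L_q=D-\frac{D\mathbf 1\mathbf 1^TD}{\mathbf 1^TD\mathbf 1},\qquad S=XLX^T,\qquad B=XL_qX^T .$$

We assume $S\succ0$. Since $L\preceq 2L_q$, the eigenvalues of $Sw=\lambda Bw$ satisfy $0<\lambda_1\le\dots\le\lambda_d\le2$. We fix $m<d$ and assume $\lambda_m<\lambda_{m+1}$.

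SILPP minimizes $Tr(W^TSW)$ over $W\in\mathbb R^{d\times m}$ with $W^TBW=I$. A shift $X\mapsto X+c\mathbf 1^T$ keeps the graph, $S$ and $B$ unchanged. On the shifted data, LPP solves

$$\min_{W^T(B+uu^T)W=I}Tr(W^TSW),\qquad u=\sqrt{\mathbf 1^TD\mathbf 1}\,(\bar x+c),\tag{1}$$

where $\bar x$ is the degree-weighted mean.

We compare the two column spaces in the inner product given by $S$. This is the only form in Eq. (1) that does not depend on the origin, and the resulting angles are invariant under invertible linear changes of the features. The *angle list* $\theta_1\ge\dots\ge\theta_r>0$ consists of the nonzero principal angles. Throughout, $1\le r\le\min(m,d-m)$.

### 2.2 A Shift Is an Arbitrary Rank-One Update

Put $H=S^{-1/2}BS^{-1/2}$ and $v=S^{-1/2}u$. The eigenvalues of $H$ are $h_i=1/\lambda_i$. Call a subspace *leading* if it is spanned by eigenvectors for the $m$ largest eigenvalues. Multiplication by $S^{1/2}$ sends the SILPP subspace to the leading subspace of $H$, and the optimal LPP subspaces to the leading subspaces of $H+vv^T$. Our angles become Euclidean angles.

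**Lemma 1.** *Every pair $(H,v)$ with $H\succ\frac12I$ arises from a data set on a cycle graph and a shift.*

**Proof:** After a rotation, $H$ is diagonal. On the $n$-cycle, $Lf=\lambda Df$ has eigenvalues $1-\cos(2\pi j/n)$. For large $n$, choose $2d$ nonconstant $D$-orthogonal eigenvectors, of which $d$ have eigenvalues below $1/h_1$ and $d$ have eigenvalues above $1/h_d$. Combine the $i$-th vectors of the two groups into a vector $f_i$ with $f_i^TLf_i=1$ and $f_i^TDf_i=h_i$. Taking the $f_i$ as the rows of $X$ gives $S=I$ and $B=H$. Finally, $u$ ranges over $\mathbb R^d$ as $c$ does. □

## 3 Singular Values under a Rank-One Sylvester Equation

For $s_1\ge\dots\ge s_r>0$ and $0<\rho<1$, define

$$\Pi_\rho(s)_{ij}=\begin{cases}\dfrac{\rho}{s_i+s_j},& i-j\text{ even},\\[2mm] \dfrac{1}{s_i+s_j},& i-j\text{ odd},\end{cases}\qquad\qquad \varepsilon=\sqrt{\frac{1-\rho}{1+\rho}} .\tag{2}$$

If $\Pi_\rho(s)\succeq0$, its consecutive $2\times2$ principal minors show that the $s_i$ are distinct. For distinct $s_i$, define

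$$C_{ij}=\frac1{s_i+s_j},\qquad \Delta_i=2s_i\prod_{k\ne i}\frac{s_i+s_k}{|s_i-s_k|},\qquad J=\mathrm{diag}(1,-1,1,\dots),$$

and let $\Delta=\mathrm{diag}(\Delta_i)$ and $\Sigma=\mathrm{diag}(s_i)$. The Cauchy matrix $C$ is positive definite, and the classical formula for its inverse [16] reads

$$C^{-1}=J\Delta C\Delta J.\tag{3}$$

Hence $M=\Delta^{1/2}C\Delta^{1/2}$ satisfies

$$M^{-1}=JMJ,\qquad M\Sigma+\Sigma M=aa^T,\qquad a_i=\sqrt{\Delta_i}.\tag{4}$$

Let $\mu=\|M\|$. By Eq. (4), the smallest eigenvalue of $M$ is $1/\mu$. Moreover, $(1+\varepsilon^2)\Pi_\rho=C-\varepsilon^2JCJ$ is congruent to $M-\varepsilon^2M^{-1}$. Therefore

$$\Pi_\rho(s)\succeq0\iff\mu\le1/\varepsilon,\qquad\quad \Pi_\rho(s)\succ0\iff\mu<1/\varepsilon.\tag{5}$$

We write $\circ$ for the entrywise product.

**Lemma 2.** *Let $P,Q\succ0$ and $QZ+ZP=x_0y_0^T$. Let $Z=U\Sigma V^T$ be a singular value decomposition that retains only the nonzero singular values. Put*

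$$x=U^Tx_0,\qquad y=V^Ty_0,\qquad R=\tfrac12(U^TQU+V^TPV).$$

*Then the $s_i$ are distinct, $x$ and $y$ have no zero entry, and*

$$z^TRz=(x\circ z)^TC\,(y\circ z)\quad\text{for all }z\in\mathbb R^r.\tag{6}$$

**Proof:** We have $(U^TQU)\Sigma+\Sigma(V^TPV)=xy^T$. Adding the transpose gives $2(s_i+s_j)R_{ij}=x_iy_j+x_jy_i$. This proves Eq. (6), and also $x_iy_i>0$ because $R\succ0$. If $s_i=s_j$ with $i\neq j$, take $z\ne0$ supported on $\{i,j\}$ with $x^Tz=0$. Then $z^TRz=(x^Tz)(y^Tz)/(2s_i)=0$, a contradiction. □

**Theorem 1.** *The following are equivalent.*

1. *The numbers $s_1\ge\dots\ge s_r>0$ are the nonzero singular values of a matrix $Z$ with $\mathrm{rank}(QZ+ZP)\le1$, for some symmetric $P,Q$ with spectra in $[\varepsilon,1/\varepsilon]$.*
2. *$\Pi_\rho(s)\succeq0$.*

*If the first statement holds with $P\prec I/\varepsilon$, then $\Pi_\rho(s)\succ0$.*

**Proof:** If the second statement holds, take $Z=\Sigma$ and $P=Q=M$, and use Eqs. (4) and (5).

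Assume the first statement and apply Lemma 2. Let $Mp=\mu p$ with $p\ne0$. Choose $z$ with $y\circ z=\Delta^{1/2}p$, and put $q=\Delta^{-1/2}(x\circ z)$. Eqs. (4) and (6) give

$$z^TRz=q^TMp=\mu\,q^Tp,\qquad (Jz)^TR(Jz)=q^TJMJp=\mu^{-1}q^Tp .$$

Since $\|Jz\|=\|z\|$, the number $\mu^2$ is a ratio of two Rayleigh quotients of $R$. The spectrum of $R$ lies in $[\varepsilon,1/\varepsilon]$, so $\mu\le1/\varepsilon$. If $P\prec I/\varepsilon$, then $R\prec I/\varepsilon$ and the inequality is strict. Now apply Eq. (5). □

A Möbius map carries any two disjoint compact intervals to a symmetric pair, and it changes a Cauchy matrix only by diagonal scalings. So Theorem 1 describes all singular value lists of matrices $[x_iy_j/(p_i-q_j)]$ whose nodes $p_i$ and $q_j$ lie in two such intervals.

In the setting of Theorem 1, the earlier result [3, Theorem 2.1] is

$$s_{j+k}\le Z_k\,s_j,\tag{7}$$

where $Z_k$ is the $k$-th Zolotarev number of the intervals $\pm[\varepsilon,1/\varepsilon]$. We will see that no finite system of inequalities of this kind is sufficient when $r\ge3$.

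## 4 Angles Created by an Arbitrary Shift

### 4.1 The Exact Criterion

Fix $0<\alpha<\beta<\omega\le2$. Let $\mathcal D$ be the class of data sets with

$$\lambda_m\le\alpha,\qquad \lambda_{m+1}\ge\beta,\qquad \lambda_d\le\omega .$$

The last condition is automatic for $\omega=2$. Call a list *attainable* if it is the angle list of an optimal LPP subspace for some data set in $\mathcal D$ and some shift. Define $\rho\in(0,1)$ by

$$\rho^2=\frac{1/\beta-1/\omega}{1/\alpha-1/\omega}.\tag{8}$$

**Theorem 2.** *A list $\pi/2\ge\theta_1\ge\dots\ge\theta_r>0$ is attainable if and only if*

$$\Pi_\rho(\sin\theta_1,\dots,\sin\theta_r)\succ0.\tag{9}$$

*Every such list is attained on a cycle graph, with a unique optimal LPP subspace.*

**Proof:** Put $s_i=\sin\theta_i$ and

$$\phi(h)=\frac1\varepsilon\cdot\frac{\tau(h)-\rho}{\tau(h)+\rho},\qquad \tau(h)=\frac{h-1/\omega}{1/\alpha-1/\omega}.$$

The map $\phi$ sends $1/\omega,\ 1/\beta,\ 1/\alpha,\ \infty$ to $-1/\varepsilon,\ -\varepsilon,\ \varepsilon,\ 1/\varepsilon$. It has the form $1/\varepsilon-k/(h-h_0)$ with $k>0$ and $h_0<1/\omega$. So it is an increasing bijection from $(h_0,\infty)$ onto $(-\infty,1/\varepsilon)$.

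Inversion of positive definite matrices reverses their order and preserves the rank of a difference. Hence $\phi$ and $\phi^{-1}$ carry positive rank-one updates to positive rank-one updates. They also preserve leading subspaces. We may therefore work with $G=\phi(H)$ and $G'=\phi(H+vv^T)=G+ww^T$.

*Necessity.* Let $Y$ be an orthonormal basis of a leading subspace of $G'$. Then $G'Y=YP$ with $\varepsilon I\preceq P\prec I/\varepsilon$, because $G'\succeq G$. Let $V$ be an orthonormal basis of the complement of the leading subspace of $G$. Then $V^TG=-QV^T$ with $\varepsilon I\preceq Q\preceq I/\varepsilon$. The nonzero singular values of $Z=V^TY$ are the $s_i$, and

$$QZ+ZP=V^T(G'-G)Y=(V^Tw)(Y^Tw)^T .$$

Theorem 1 gives Eq. (9).

*Sufficiency.* First let $m=r$, $d=2r$ and $\theta_1<\pi/2$. Put $\Gamma=\mathrm{diag}(\cos\theta_i)$. By Eq. (5), $\varepsilon I\prec M\prec I/\varepsilon$, so

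$$N=(M-\varepsilon I)+\Sigma(M+\varepsilon I)\Sigma\succ0 .$$

Let $t=(a^TN^{-1}a)^{-1/2}$, $y=ta$ and $x=a/t$. Then $N-yy^T$ is positive semi-definite and singular, and $xy^T=M\Sigma+\Sigma M$. Define

$$P_0=\varepsilon I+\Gamma^{-1}(N-yy^T)\Gamma^{-1},$$

$$G=\begin{pmatrix}P_0&0\\0&-M\end{pmatrix},\qquad w=\begin{pmatrix}\Gamma^{-1}(y-\Sigma x)\\x\end{pmatrix},\qquad Y=\begin{pmatrix}\Gamma\\ \Sigma\end{pmatrix}.$$

We claim that $G'=G+ww^T$ satisfies

$$G'Y=YM.\tag{10}$$

Since $Y^Tw=y$, the lower block of $G'Y$ is $-M\Sigma+xy^T=\Sigma M$. The upper block, multiplied on the left by $\Gamma$, is

$$\Gamma P_0\Gamma+(y-\Sigma x)y^T=M+\Sigma M\Sigma-\Sigma(M\Sigma+\Sigma M)=\Gamma^2M .$$

This proves Eq. (10).

The $r$-th largest eigenvalue of $G$ is $\lambda_{\min}(P_0)=\varepsilon$. By interlacing, $G'$ has at most $r$ eigenvalues above $\varepsilon$. Since $M\succ\varepsilon I$, Eq. (10) shows that $Y$ spans the unique leading subspace of $G'$. Its angles with the leading subspace of $G$ are the $\theta_i$. We also obtain

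$$-\mu I\preceq G\preceq G'\preceq\mu I.\tag{11}$$

If $\theta_1=\pi/2$, apply the construction with $\theta_1\uparrow\pi/2$. By Eq. (11), $G$ and $w$ converge along a subsequence. The block form of $G$, the identity $\lambda_{\min}(P_0)=\varepsilon$ and Eq. (10) persist in the limit, so the preceding paragraph still applies.

Since $\mu<1/\varepsilon$, we can apply $\phi^{-1}$ to $G$ and $G'$ and obtain a pair $(H,v)$. Here $H$ has $r$ eigenvalues in $[1/\alpha,\infty)$ and $r$ in $(1/\omega,1/\beta)$. For general $m$ and $d$, append $m-r$ eigenvalues $2/\alpha$ and $d-m-r$ eigenvalues $1/\beta$, and extend $v$ by zeros. This preserves uniqueness and the angle list. Lemma 1 completes the proof. □

The same proof compares centered and uncentered PCA in Euclidean angles. There $H$ is the covariance matrix, $v$ is the mean, and $1/\omega$ is replaced by $0$. Thus Eq. (9) describes exactly the lists that occur for covariances with $h_{m+1}/h_m\le\rho^2$.

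### 4.2 The Shape of the Attainable Set

Let $\mathcal K_r\subset\mathbb R^r$ be the set of attainable lists of length $r$, in the coordinates $\ell_i=\log\sin\theta_i$.

**Theorem 3.** *The set $\mathcal K_r$ is nonempty and convex, and every nonempty sublist of an attainable list is attainable. For $r\ge3$, the closure of $\mathcal K_r$ is not a polyhedron.*

**Proof:** We have $\mathcal K_r=\{0\ge\ell_1>\dots>\ell_r:\ \mu<1/\varepsilon\}$. With $c_{ik}=\coth(|\ell_i-\ell_k|/2)>1$, the entries of $M$ are

$$M_{ii}=\prod_{k\ne i}c_{ik},\qquad M_{ij}=\frac{\prod_{k\ne i,j}\sqrt{c_{ik}c_{jk}}}{\sinh(|\ell_i-\ell_j|/2)}\quad(i\ne j).$$

The functions $\coth$ and $1/\sinh$ are decreasing and log-convex on $(0,\infty)$. So each entry is convex on the region $\ell_1>\dots>\ell_r$. Hence

$$\mu=\max\{p^TMp:\ p\ge0,\ \|p\|=1\}$$

is convex there, as in Kingman's theorem [10]. When all gaps $\ell_i-\ell_{i+1}$ tend to infinity, $M\to I$, so $\mathcal K_r$ is nonempty. Deleting an angle removes a row and a column and decreases the remaining entries, so it cannot increase $\mu$.

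On $\mathcal K_r$ we have $c_{i,i+1}\le M_{ii}<1/\varepsilon$. Thus on its closure the gaps are positive and $\mu\le1/\varepsilon$. If the closure were a polyhedron, $\ell_1-\ell_2$ would attain its minimum there. At a minimizer, lower $\ell_3,\dots,\ell_r$ by one. No entry of $M$ increases and some decrease, so $\mu<1/\varepsilon$ by the Perron–Frobenius theorem. We can now raise $\ell_2$ slightly and remain in $\mathcal K_r$, a contradiction. □

The inequalities (7) are linear in $\ell$. By Theorem 3, neither they nor any other finite system of inequalities between products of powers of the sines can describe the attainable lists for $r\ge3$.

### 4.3 Fixed Data Sets and Canonical Correlations

Theorem 2 allows the data set to depend on the list. A single data set with a dense enough spectrum does almost as well.

**Corollary 1.** *For every attainable list and every tolerance, there is $\zeta>0$ with the following property. If a data set in $\mathcal D$ has an eigenvalue within $\zeta$ of each point of $[0,\alpha]\cup[\beta,\omega]$, then some shift of it produces the list within that tolerance.*

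**Proof:** Let $(H_0,v_0)$ be the $2r$-dimensional pair constructed above, written in an eigenbasis of $H_0$. Its $r$-th eigenvalue is $1/\alpha$. Choose $r$ indices $i\le m$, including $m$, and $r$ indices $i>m$, such that these $h_i$ approximate the eigenvalues of $H_0$. Give $v$ the coordinates of $v_0$ on these eigenvectors, and zeros elsewhere.

By interlacing, the $r$ largest eigenvalues of the updated block are at least $h_m$, and the others are at most $h_m$. So its top $r$ eigenvectors and the untouched eigenvectors with $i\le m$ span a leading subspace. Since $H_0+v_0v_0^T$ has a gap after its $r$-th eigenvalue, the angles converge to the given list as $\zeta\to0$. □

**Corollary 2.** *For every $m$ and $\zeta>0$, there are a data set in $\mathbb R^{2m}$ and a shift for which all $m$ degree-weighted canonical correlations between the LPP and SILPP embeddings are below $\zeta$.*

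**Proof:** The correlations are $\cos\varphi_i$, where the $\varphi_i$ are the principal angles in the inner product $B$. Write $H=\mathrm{diag}(H_1,H_2)$, with $H_1$ the leading block. If $\theta_1<\pi/2$, the LPP subspace is the graph of a matrix $T$ with singular values $\tan\theta_i$. The $\tan\varphi_i$ are the singular values of $H_2^{1/2}TH_1^{-1/2}$, so

$$\sqrt{\lambda_1/\lambda_d}\,\tan\theta_i\le\tan\varphi_i\le\sqrt{\lambda_m/\lambda_{m+1}}\,\tan\theta_i.\tag{12}$$

Take $m$ distinct angles slightly below $\pi/2$. Since $\Pi_\rho\to C\succ0$ as $\rho\to1$, they are attainable when $\beta$ is close to $\alpha$. Adding a large multiple of $I$ to $H$ preserves the $\theta_i$ and brings $\lambda_1/\lambda_d$ close to one. Now use Lemma 1 and Eq. (12). □

## 5 Angles Created by a Short Shift

We now restrict the length of the shift. Define the gap $\delta$ and the *relative offset* $\eta$ by

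$$\delta=\frac1{\lambda_m}-\frac1{\lambda_{m+1}},\qquad \eta=\frac{\|v\|^2}{\delta}=\frac{\mathbf 1^TD\mathbf 1}{\delta}\,(\bar x+c)^TS^{-1}(\bar x+c).$$

The Davis–Kahan $\sin2\Theta$ theorem [5] in the trace norm gives $\sum_i\sin2\theta_i\le\eta$. For distinct angles in $(0,\pi/2)$, define

$$\Phi(\theta)=\sum_{i,j=1}^r\frac{e_ie_j}{\sin(\theta_i+\theta_j)},\qquad e_i=\sin2\theta_i\prod_{k\ne i}\frac{\sin(\theta_i+\theta_k)}{|\sin(\theta_i-\theta_k)|}.\tag{13}$$

Each factor in the product exceeds one. The diagonal terms therefore give $\Phi(\theta)\ge\sum_i\sin2\theta_i$, with strict inequality for $r\ge2$.

**Theorem 4.** *For every data set and shift with $\theta_1<\pi/2$, the angles are distinct and*

$$\Phi(\theta)\le\eta.\tag{14}$$

*For $0<\eta_0<1$, a list occurs for some data set and some shift with $\eta\le\eta_0$ if and only if*

$$\pi/4>\theta_1>\dots>\theta_r\quad\text{and}\quad\Phi(\theta)\le\eta_0 .$$

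**Proof:** *The inequality.* After subtracting a multiple of $I$ and rotating, $H=\mathrm{diag}(P,-Q)$ with $P,Q\succeq\frac\delta2I$. Split $v=(v_1,v_2)$ accordingly. The LPP subspace is the graph of a matrix $T$ with nonzero singular values $t_i=\tan\theta_i$. Invariance of this graph under $H+vv^T$ is equivalent to

$$QT+TP=(v_2-Tv_1)(v_1+T^Tv_2)^T.\tag{15}$$

Apply Lemma 2 with the $t_i$ in place of the $s_i$. It shows that the angles are distinct, and $R\succeq\frac\delta2I$. Put $\tilde x=\Gamma x$ and $\tilde y=\Gamma y$. Each pair $(\tilde y_i,\tilde x_i)$ is a rotation of $((V^Tv_1)_i,(U^Tv_2)_i)$, so

$$\|\tilde x\|^2+\|\tilde y\|^2\le\|v\|^2 .$$

Let $K=\Gamma^{-1}C\Gamma^{-1}=[1/\sin(\theta_i+\theta_j)]$. By Eq. (3), the matrix $E=JK^{-1}J$ has the positive entries $e_ie_j/\sin(\theta_i+\theta_j)$. Put $f=E\mathbf 1$, so that $\sum_if_i=\Phi$ and $KJf=J\mathbf 1$. Choose $z$ with $\tilde y\circ z=Jf$. Then Eq. (6) gives

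$$\tfrac\delta2\|z\|^2\le(\tilde x\circ z)^TK(\tilde y\circ z)=(\tilde x\circ z)^TJ\mathbf 1\le\|\tilde x\|\,\|z\| .$$

Hence

$$\Phi=\sum_i|\tilde y_iz_i|\le\|\tilde y\|\,\|z\|\le\frac{2\|\tilde x\|\,\|\tilde y\|}{\delta}\le\eta .$$

*Necessity.* Let $\eta<1$. The gap of $H+\kappa vv^T$ stays open for $0\le\kappa\le1$, so the largest angle varies continuously from zero. If it reached $\pi/4$, we would have $\Phi\ge1$ at that point, contrary to Eq. (14). Thus $\theta_1<\pi/4$.

*Sufficiency.* Let $m=r$ and $d=2r$, and fix any $\delta>0$. Put $b_i=\sqrt{f_i}$, $\Sigma=\mathrm{diag}(\sin\theta_i)$ and

$$P=\tfrac\delta2\,\mathrm{diag}(b)\,K\,\mathrm{diag}(b),\qquad H=\begin{pmatrix}P&0\\0&-P\end{pmatrix},\qquad v=\sqrt{\tfrac\delta2}\begin{pmatrix}(\Gamma-\Sigma)b\\(\Gamma+\Sigma)b\end{pmatrix}.$$

The matrix $\frac\delta2JP^{-1}J=\mathrm{diag}(b)^{-1}E\,\mathrm{diag}(b)^{-1}$ is symmetric, has positive entries, and fixes the positive vector $b$. So its norm is one, and $H$ has gap $\delta$. Also $\|v\|^2=\delta\Phi$, so $\eta=\Phi<1$.

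For $T=\mathrm{diag}(\tan\theta_i)$, both sides of Eq. (15) equal $\frac\delta2\Gamma^{-1}bb^T\Gamma^{-1}$. The graph of $T$ is therefore invariant. Suppose it differs from the unique leading subspace $\mathcal L$ of $H+vv^T$. Then it contains an eigenvector that lies in $\mathcal L^\perp$. By the necessity part, all angles of $\mathcal L$ are below $\pi/4$, so the second block of this vector is longer than its first. This contradicts $\|T\|<1$.

For general $m$ and $d$, append copies of the eigenvalues $\pm\delta/2$ and extend $v$ by zeros. Finally, add a large multiple of $I$ to $H$ and use Lemma 1. □

Theorem 4 also holds for centered and uncentered PCA, with $\eta$ equal to the squared norm of the mean divided by the eigengap of the covariance.

## 6 Worked Examples

For $r=2$ and $r=3$, the only even index is $2$. A Schur complement turns Eq. (9) into $M_{22}^{-2}>1-\rho^2$. The exact conditions on $s_i=\sin\theta_i$ are therefore

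$$\frac{s_1-s_2}{s_1+s_2}>\sqrt{1-\rho^2}\quad(r=2),\qquad\quad \frac{s_1-s_2}{s_1+s_2}\cdot\frac{s_2-s_3}{s_2+s_3}>\sqrt{1-\rho^2}\quad(r=3).$$

Take $\alpha=1/5$, $\beta=2/9$ and $\omega=2$, so that $\rho^2=8/9$. For $s_1=1$, the three-angle condition becomes $s_3<s_2(1-2s_2)/(2-s_2)$. Table 1 compares it with Eq. (7), where $Z_1=1/2$ and $Z_2=7-4\sqrt3$. As the second angle approaches its supremum, the third is forced to zero, which the ratio bounds do not detect.

**Table 1.** Upper limits on $s_3$ when $s_1=1$ and $\rho^2=8/9$

| $s_2$ | 0.10 | 0.20 | 0.40 | 0.49 |
|---|---|---|---|---|
| Bound from Eq. (7) | 0.0500 | 0.0718 | 0.0718 | 0.0718 |
| Exact supremum | 0.0421 | 0.0667 | 0.0500 | 0.0065 |

For short shifts, Theorem 4 shows that a single angle of $44^\circ$ can be created with $\eta<1$. In contrast, the list $(2^\circ,1^\circ)$ requires $\eta\ge\Phi\approx1.78$, while the Davis–Kahan bound requires only about $0.105$.

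## 7 Conclusion

We determined which angle lists a shift can create between LPP and its shift-invariant version. For shifts of any length, the answer is the positive definiteness of one $r\times r$ matrix. For relative offsets below one, it is the single inequality $\Phi(\theta)\le\eta$ on distinct angles below $\pi/4$. Two refinements remain open. For relative offsets of one or more, Eq. (14) is proved only as a necessary condition. For canonical correlations, we have the comparison (12) but no exact description.
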